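\documentclass[11pt, notitlepage]{article}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\opt}{\textnormal{opt}}
\newcommand{\optstd}{\textnormal{opt}_{\textnormal{std}}}
\newcommand{\price}{\textnormal{price}}
\newcommand{\KL}{\textnormal{KL}}

\begin{document}

\title{The price of arbitrary feedback for mistake-bounded online learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the price of every finite feedback scheme for deterministic mistake-bounded learning, up to an absolute constant factor. The price is the worst-case ratio between the number of mistakes under the scheme and the number of mistakes under standard feedback. Mistakes must be announced, but the learner's possible guesses and the information that it receives are otherwise arbitrary, and the adversary may lie a bounded number of times. The answer is an information-theoretic formula that involves a single round and has one term for each scale of label probabilities. It contains the $\Theta(k\log k)$ price of bandit feedback with $k$ labels from (Auer and Long, Machine Learning, 1999) and (Long, Theoretical Computer Science, 2020), as well as its agnostic version, which was studied in (Geneson and Tang, 2024). It also gives growth rates of a different kind. For example, a feedback scheme based on hashing has price $\Theta(\log\log k)$.
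\end{abstract}

\section{Introduction}

We study how the number of mistakes in the mistake-bound model \cite{angluin, littlestone} depends on what the learner is told. Let $F$ be a family of functions from a domain $X$ to a set $Y$ of $k\ge2$ labels. An adversary holds a function $f\in F$ and presents inputs one at a time, and a deterministic learner makes a guess about each output. In the standard model, the guess is a label and the correct label is then revealed. The optimal worst-case number of mistakes in this model is denoted $\optstd(F)$, and it equals the Littlestone dimension of $F$.

In the bandit model, the learner hears only whether its guess was right. Auer and Long \cite{auer} proved that this increases the number of mistakes by a factor of $O(k\log k)$. Long \cite{long} showed that the worst factor is $(1+o(1))k\ln k$, with a step of the lower bound corrected by Geneson \cite{geneson}. Geneson and Tang \cite{gt} proved that a factor of order $k\log k$ already occurs when $\optstd(F)=2$. They also gave bounds for an adversary that lies up to $\eta$ times, as did Filmus et al.\ \cite{filmus}. Geneson, Li, and Tang \cite{glt} then showed that the worst case with lies is $\Theta((k\log k)\optstd(F)+k\eta)$. Related models with several inputs per round were treated in \cite{auer, feng, gt}.

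These results concern particular kinds of feedback. On the other hand, Geneson and Tang obtain all of their upper bounds from one strategy, a weighted vote among copies of a standard learner. This suggests two questions. Does the voting argument give the right price for every kind of feedback? If it does not, what does the price depend on? We show that the answer to the first question is no, and we answer the second up to an absolute constant factor.

A \emph{feedback scheme} $\Phi$ consists of a finite set $U$ of \emph{guesses} and, for each $u\in U$, a nonempty collection $\Phi(u)$ of nonempty subsets of $Y$, called \emph{objections}. In each round the adversary gives an input $x$ and the learner chooses a guess $u$. The adversary then either accepts or names an objection $S\in\Phi(u)$. An objection counts as a mistake and asserts that $f(x)\in S$. It is a \emph{lie} if $f(x)\notin S$. We assume that every label $y$ has a \emph{safe guess}, meaning a guess none of whose objections contains $y$.

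Standard feedback has $U=Y$ and $\Phi(u)=\{\{y\}:y\ne u\}$, while bandit feedback has $\Phi(u)=\{Y\setminus\{u\}\}$. Other examples include guessing a list of labels, hearing ``too high'' or ``too low'', and learning the position of the first error in a string. In general, if the learner sees a signal that depends on $u$ and $f(x)$ and shows whether there was a mistake, then the objections are the sets of labels that produce each mistake signal. Extra information in accepted rounds would not affect our results, since our learner ignores those rounds and our adversary never accepts.

Let $\opt_\Phi(F,\eta)$ be the optimal worst-case number of mistakes when at most $\eta$ lies are allowed. For $\rho\ge0$, define
\[\price_\rho(\Phi)=\sup_{M\ge1}\ \sup_{F:\ \optstd(F)\le M}\frac{\opt_\Phi(F,\lfloor\rho M\rfloor)}{M}.\]
The case $\rho=0$ is the price of truthful feedback. Taking products of families on disjoint domains, as in \cite{gt}, shows that the supremum over $M$ is also the limit as $M\to\infty$.

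We define a quantity $\Gamma_\rho(\Phi)$ in terms of a single round, with no reference to a family of functions or to a number of rounds. Our main result is that
\[c\,\Gamma_\rho(\Phi)\le\price_\rho(\Phi)\le10\,\Gamma_\rho(\Phi)\]
for a constant $c>0$ that does not depend on $k$, $\Phi$, or $\rho$. The upper bound replaces voting with an entropy argument that runs one standard learner for each scale $2^{-2^j}$ of label probabilities. The lower bound replaces the linear families of \cite{long, gt} with a layered random family. This family lets the adversary use all scales at once, while its standard mistake bound stays of the order needed for one scale.

We apply the formula in three ways. First, we define a fractional covering number $\tau$ of $\Phi$ and show that the price lies between $\Omega(\tau(\log\tau+\rho))$ and $O(\tau(\log k+\rho))$. For $\rho=0$, the upper estimate is the one that the voting argument gives. Second, suppose that the learner has bandit feedback and may guess one of $s$ named labels or ``other''. Then the price is
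\[\Theta\left(s\log s+\frac{s\log k}{\log s}\right),\]
which can be smaller than the voting bound by a factor of order $\sqrt{\log k}$. Third, suppose that labels are strings, and that after a mistake the learner receives the length of the correct label and a hash of half that length. The price is constant when all labels have the same length, and it is $\Theta(\log\log k)$ when the lengths vary.

For a fixed family $F$, optimal mistake bounds under many kinds of feedback are described by tree dimensions \cite{daniely, pour, raman, shao}. Those dimensions encode the whole game on $F$, and they do not say how large its value can be in terms of $\optstd(F)$. General feedback is also the subject of partial monitoring \cite{bartok}, where the goal is to classify the growth of regret with time.

Our proofs use several known ideas. Bounding the loss of each round by the information gained in it goes back at least to Russo and Van Roy \cite{russo}; see also \cite{lattimore}. Our random family uses superposition codes, as in successive refinement \cite{equitz}, and it selects codewords by rejection sampling, as in \cite{harsha}. The adversary balances its costs by multiplicative weights \cite{LW}, in the spirit of Blackwell \cite{blackwell}. The doubly exponential scales are those of generic chaining \cite{talagrand}. We also use the theorem of Auer and Long \cite{auer} that yes/no questions are of limited help to a learner.

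In Section~\ref{s:formula}, we define $\Gamma_\rho$ and state the main theorem. We prove the upper bound in Section~\ref{s:upper} and the lower bound in Section~\ref{s:lower}. Section~\ref{s:examples} contains the three applications, and Section~\ref{s:discuss} lists some remaining problems.

\section{A single-round formula}\label{s:formula}

Logarithms, entropy $H$, mutual information $I$, and relative entropy $\KL$ are in base $2$. Fix $\Phi$ and $\rho$. A \emph{reply} is a function $\sigma$ that chooses an objection $\sigma(u)\in\Phi(u)$ for every guess $u$.

Given a reply $\sigma$ and a distribution $\pi$ on $U$, a \emph{cascade} is a collection of jointly distributed random variables $u,y,d_0,d_1,\dots$, where $u$ has distribution $\pi$ and the others are labels. If $\rho=0$, we require that $y\in\sigma(u)$ always. Write $D_j=(d_0,\dots,d_j)$. We say that $y$ is \emph{heavy at scale $j$} if the value that it takes has conditional probability at least $2^{-2^j}$ given $(u,D_j)$. The \emph{costs} of the cascade are
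\[c_j=2^{-j}I(u;D_j)+\Pr(y\ne d_j\text{ and $y$ is heavy at scale $j$})\qquad(j\ge0)\]
and $c_*=\Pr(y\notin\sigma(u))/\rho$, with $c_*=0$ when $\rho=0$.

Informally, $y$ is the correct label, and $d_j$ is the prediction of an observer who receives about $2^j$ bits for each standard mistake. The first term of $c_j$ measures how quickly the learner's guesses use up this information. The second term measures how often the observer makes a mistake that could be corrected with about $2^j$ bits.

A vector $a=(a_*,a_0,a_1,\dots)$ of nonnegative weights, finitely many of them nonzero, is \emph{admissible} if for every reply $\sigma$ there is a distribution $\pi$ such that every cascade for $(\sigma,\pi)$ satisfies
\[a_*c_*+\sum_{j\ge0}a_jc_j\ge1.\]
Let $|a|$ be the sum of the weights, and let $\Gamma_\rho(\Phi)$ be the infimum of $|a|$ over all admissible $a$. This is finite by the proof of Corollary~\ref{cor:tau}.

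\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ such that for every feedback scheme $\Phi$ and every $\rho\ge0$,
\[c\,\Gamma_\rho(\Phi)\le\price_\rho(\Phi)\le10\,\Gamma_\rho(\Phi).\]
\end{thm}

We use two standard estimates. If an event has probability $q$ under $Q$ and $p$ under $P$, then
\begin{equation}\label{eq:kl}
\KL(Q\|P)\ge(\sqrt q-\sqrt p)^2\qquad\text{and}\qquad\KL(Q\|P)\ge q\log\frac{q}{ep}.
\end{equation}
If a random variable $r$ equals $\bot$ with probability $1-\theta$, and each of its other possible values has probability at least $1/n$, then
\begin{equation}\label{eq:ent}
H(r)\le\theta\log n+(1-\theta)\log\frac1{1-\theta}\le\theta(\log n+2).
\end{equation}

\section{Upper bound strategy}\label{s:upper}

We bound the length of any strategy for the adversary by playing against it at random. The randomness occurs only in the analysis.

\begin{thm}
If $a$ is admissible and $\optstd(F)\le M$, then $\opt_\Phi(F,\lfloor\rho M\rfloor)\le10M|a|$.
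\end{thm}

\begin{proof}
Define the \emph{depth} of a position in the game to be the largest number of consecutive objections that the adversary can force from it without exceeding its budget of lies. If the depth is finite, then for each input there is a guess for which every legal objection decreases the depth. A learner that makes such guesses and ignores accepted rounds makes no more mistakes than the initial depth. Thus it suffices to show that $T\le10M|a|$ whenever the adversary can force $T$ consecutive objections.

Fix a strategy that does so. It assigns an input $x_h$ and a reply $\sigma_h$ to each sequence $h$ of fewer than $T$ guesses. It also assigns to each $\omega\in U^T$ a function $f_\omega\in F$ for which at most $\rho M$ of the resulting objections are lies. Let $\pi_h$ be the distribution that admissibility provides for $\sigma_h$. Draw $\omega=(u_1,\dots,u_T)$ by choosing $u_t$ from $\pi_{h_t}$, where $h_t=(u_1,\dots,u_{t-1})$. Put $x_t=x_{h_t}$ and $y_t=f_\omega(x_t)$.

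Let $A_s$ be a standard learner for $F$ that makes at most $M$ mistakes. For each $j\ge0$, we define variables $d_{t,j}\in Y$ and $r_{t,j}\in Y\cup\{\bot\}$ by induction on $t$. Let
\[V_{t,j}=(r_{t',i}:t'<t,\ i\le j).\]
Let $d_{t,j}$ be the prediction of $A_s$ on $x_t$ after it has seen the examples $(x_{t'},r_{t',j})$ with $t'<t$ and $r_{t',j}\ne\bot$. Set $r_{t,j}=y_t$ if $y_t\ne d_{t,j}$ and the value of $y_t$ has conditional probability at least $\frac12 2^{-2^j}$ given $(h_{t+1},V_{t,j})$. Otherwise set $r_{t,j}=\bot$.

Let $\theta_{t,j}=\Pr(r_{t,j}\ne\bot)$. The copy of $A_s$ at scale $j$ receives only correct examples, and it makes a mistake on each of them. Therefore
\begin{equation}\label{eq:reveals}
\sum_t\theta_{t,j}\le M.
\end{equation}
By \eqref{eq:ent}, we have $H(r_{t,i}\mid h_{t+1},V_{t,i})\le4\cdot2^i\theta_{t,i}$. The chain rule gives
\[H(V_{t+1,j}\mid h_{t+1})\le H(V_{t,j}\mid h_t)-I(u_t;V_{t,j}\mid h_t)+\sum_{i\le j}4\cdot2^i\theta_{t,i}.\]
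Summing over $t$ and using \eqref{eq:reveals}, we obtain
\begin{equation}\label{eq:info}
\sum_tI(u_t;V_{t,j}\mid h_t)\le8\cdot2^jM.
\end{equation}

Conditioned on $h_t$, the variables $u_t,y_t,d_{t,0},d_{t,1},\dots$ form a cascade for $(\sigma_{h_t},\pi_{h_t})$, in which $D_j$ is a function of $V_{t,j}$. By \eqref{eq:info}, the expectations of the first terms of the costs $c_j$ sum to at most $8M$ over all rounds.

For the second terms, condition on $(h_{t+1},D_j)$ and consider a label $v\ne d_{t,j}$ whose conditional probability is at least $2^{-2^j}$. Averaging over $V_{t,j}$ shows that the event $\{y_t=v,\ r_{t,j}=\bot\}$ has conditional probability at most $\frac12 2^{-2^j}$. So at least half of the probability of $\{y_t=v\}$ lies in $\{r_{t,j}\ne\bot\}$. The expected second term in round $t$ is therefore at most $2\theta_{t,j}$.

It follows that the expected costs $c_j$ sum to at most $10M$ for each $j$. The expected costs $c_*$ sum to at most $M$ because of the bound on lies. Adding the admissibility inequalities for the $T$ rounds gives $T\le10M|a|$.
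\end{proof}

\section{Lower bound strategy}\label{s:lower}

The family of all functions on $M$ points shows that every price is at least $1$. Hence the lower bound in Theorem~\ref{thm:main} follows from the next result, applied with $1/\delta=\lceil\Gamma_\rho(\Phi)\rceil-1$ when $\Gamma_\rho(\Phi)$ is large.

\begin{thm}\label{thm:lower}
There are absolute constants $\delta_0,C>0$ with the following property. If $0<\delta\le\delta_0$ and $1/\delta$ is an integer less than $\Gamma_\rho(\Phi)$, then $\price_\rho(\Phi)\ge1/(C\delta)$.
\end{thm}

The proof occupies the rest of this section, and we assume throughout that $\delta_0$ is sufficiently small. We first turn the hypothesis into single-round plans whose costs are small against every guess. Next we use these plans to construct a random family $F$ on which the adversary can object for a long time. Finally we bound $\optstd(F)$, using the following result of Auer and Long \cite{auer}. We include its short proof.

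\begin{lemma}\label{lem:questions}
Suppose that a standard learner for $F$ may ask arbitrary yes/no questions about the hidden function between rounds, and that its number of mistakes plus questions is always at most $n$. Then $\optstd(F)\le n/\log(4/3)$.
\end{lemma}

\begin{proof}
Maintain weighted copies of the learner, starting with one copy of weight $1$. When a copy asks a question, replace it with one copy for each answer, each having half its weight. Predict a label with the greatest total weight. If this is right, all copies forget the round. Otherwise, give all copies the correct label and halve the weights of those that were wrong. Discard copies that exceed $n$ mistakes and questions or whose information is inconsistent. Each mistake multiplies the total weight by at most $3/4$, and the copy with the correct answers always has weight at least $2^{-n}$.
\end{proof}

\noindent {\bf Plans for a single round.} Let $j_0$ be least with $2^{2^{j_0}}\ge\delta^{-2}$. We refer to scale $j_0+j$ as \emph{level} $j$, and we put
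\[\lambda_j=2^{j_0+j},\qquad n_j=2^{\lambda_j},\qquad\varepsilon_j=n_j^{-1/10}.\]
Thus $\delta^{-2}\le n_0<\delta^{-4}$ and $n_{j+1}=n_j^2$. Choose $L\ge0$ with $n_L\ge k/\delta$, and let $J=\{*,0,\dots,L\}$.

A \emph{plan} consists of the following data.
\begin{itemize}
\item A reply $\sigma$.
\item Variables $g_{-1},g_0,\dots,g_L$ with finite ranges. We write $G_j=(g_{-1},\dots,g_j)$, and for each $-1\le j\le L$ there is a label $d_j$ that is a function of $G_j$.
\item A distribution $P$ of $G_L$.
\item For each guess $u$, a distribution $Q_u$ of $(G_L,y)$ under which $G_L$ lies in the support of $P$. If $\rho=0$, we require $Q_u(y\in\sigma(u))=1$.
\end{itemize}
Under $Q_u$, say that $y$ is \emph{heavy at level} $j\ge0$ if $Q_u(y\mid G_j)\ge1/n_j$. Let $E_j$ be the event that $y$ is heavy at level $j$ and $y\ne d_j$. Writing superscripts for marginals, define
\[c_j(u)=\frac{\KL(Q_u^{G_j}\|P^{G_j})}{\lambda_j}+Q_u(E_j),\qquad c_*(u)=\frac{Q_u(y\notin\sigma(u))}{\rho},\]
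again with $c_*(u)=0$ if $\rho=0$.

A plan is \emph{normal} if $g_{-1}$ has the same distribution under $P$ and all $Q_u$, and one of the following holds.
\begin{enumerate}
\item[(i)] We always have $d_0=d_{-1}$.
\item[(ii)] The variable $g_{-1}$ is constant, and each value of $d_0$ has probability at most $8\sqrt\delta$ under $P$ and under every $Q_u$.
\end{enumerate}

\begin{lemma}\label{lem:plan}
For every probability vector $a$ on $J$, there is a normal plan such that $\sum_{i\in J}a_ic_i(u)\le16\delta$ and $c_0(u)\le16\delta$ for all $u\in U$.
\end{lemma}

\begin{proof}
Let $a'$ be the average of $a$ and the point mass at level $0$. The weights $a'/\delta$, placed at the corresponding scales, have sum less than $\Gamma_\rho(\Phi)$, so they are not admissible. Hence there is a reply $\sigma$ such that every $\pi$ has a cascade whose $a'$-weighted cost is less than $\delta$.

When $\pi$ has full support, such a cascade gives a plan. Take $g_{-1}$ constant, let $g_0$ consist of the predictions at all scales up to $j_0$, and let $g_j$ be the prediction at scale $j_0+j$ for $j\ge1$. Let $P$ be their joint distribution, and obtain $Q_u$ by conditioning the cascade on $u$. The vector $v(u)=\sum_ia'_ic_i(u)$ then satisfies $\pi\cdot v<\delta$.

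The vectors $v$ of all plans with reply $\sigma$ and constant $g_{-1}$ form a convex set, since two plans can be mixed by a coin whose value is included in $g_0$. We claim that this set contains a vector with all entries less than $2\delta$. Otherwise, separation gives a distribution $\pi$ with $\pi\cdot v\ge2\delta$ on the whole set. The average $\pi'$ of $\pi$ and the uniform distribution would have full support and satisfy $\pi'\cdot v\ge\delta$ on the whole set, a contradiction. Thus some plan satisfies both required inequalities with $4\delta$ in place of $16\delta$.

It remains to make this plan normal. For every $u$, we have $\KL(Q_u^{G_0}\|P^{G_0})\le4\delta\lambda_0\le\sqrt\delta/16$. By \eqref{eq:kl}, an event $A$ determined by $G_0$ satisfies $Q_u(A)\ge P(A)/2$ if $P(A)\ge\sqrt\delta$, and it satisfies $Q_u(A)\le2\sqrt\delta$ otherwise.

Call a label \emph{common} if $d_0$ equals it with probability at least $\sqrt\delta$ under $P$. If $P(d_0\text{ is common})\ge1/2$, let $\mathcal A$ consist of one event for each common label, namely that $d_0$ equals this label. Otherwise, let $\mathcal A$ consist of the single event that $d_0$ is not common. Form a new plan in which $g_{-1}$ chooses $A\in\mathcal A$ with probability
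\[\frac{P(A)}{P(\bigcup\mathcal A)}\le2P(A)\le4Q_u(A),\]
after which the other variables follow $P(\cdot\mid A)$ or $Q_u(\cdot\mid A)$.

For $j\ge0$, the conditional distribution of $y$ given $G_j$ is unchanged. Probabilities under $Q_u$ increase by a factor of at most $4$, and by the chain rule so do the relative entropies. Hence every cost increases by a factor of at most $4$. In the first case, let $d_{-1}$ be the chosen common label, which gives (i). In the second case we have (ii), with $d_{-1}$ arbitrary.
\end{proof}

Given a normal plan and a guess $u$, define $r_j=y$ on $E_j$ and $r_j=\bot$ elsewhere, with $r_{-1}=\bot$. Let $Z_j=(g_i,r_i)_{-1\le i\le j}$, and let $G_{-2}$ and $Z_{-2}$ be empty. Note that
\begin{equation}\label{eq:heavy}
\text{if $y$ is heavy at level $j$, then $y=r_j$ when $r_j\ne\bot$, and $y=d_j$ otherwise.}
\end{equation}
Given $u$ and $Z_{j-1}$, call a label $v$ \emph{rare at level} $j\ge0$ if
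\[P(d_j=v\mid G_{j-1})\le\varepsilon_j\qquad\text{and}\qquad Q_u(v\in\{d_j,r_j\}\mid Z_{j-1})\le\varepsilon_j.\]
At most $3/\varepsilon_j$ labels fail to be rare.

A \emph{birth level} of an outcome is a number $\beta\in\{-1,\dots,L\}$ such that $y$ is heavy at all levels from $\max(\beta,0)$ to $L$, and either $\beta=-1$ and $y=d_{-1}$, or $\beta\ge0$ and $y$ is rare at level $\beta$. An outcome with no birth level is \emph{irregular}.

\begin{lemma}\label{lem:birth}
For the plans in Lemma~\ref{lem:plan}, irregular outcomes have probability at most $18\delta$ under every $Q_u$.
\end{lemma}

\begin{proof}
Consider the following events.
\begin{enumerate}
\item The event $E_0$. Its probability is at most $16\delta$.
\item The label $y$ is not heavy at level $L$. The probability is at most $k/n_L\le\delta$.
\item The label $y$ is heavy at level $j$ but not at level $j+1$. Given $G_{j+1}$, at most $n_j$ labels are heavy at level $j$, so the probability is at most $n_j/n_{j+1}=1/n_j$.
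\item For some $j\ge1$, the label $y$ is not heavy at any level below $j$ and is not rare at level $j$. Here $r_0=\dots=r_{j-1}=\bot$, so $y$ belongs to a set of at most $3/\varepsilon_j$ labels determined by $G_{j-1}$. For each $j$, the probability is at most $3/(\varepsilon_jn_{j-1})=3n_j^{-2/5}$.
\end{enumerate}
The bounds in the last two items sum to at most $\delta$ over all $j$.

Suppose that none of the events occurs. If the first level at which $y$ is heavy is positive, then it is a birth level. Otherwise $y=d_0$, and $y$ is heavy at all levels. In case (i), $-1$ is a birth level. In case (ii), every label is rare at level $0$, since $8\sqrt\delta+16\delta\le\delta^{2/5}\le\varepsilon_0$, so $0$ is a birth level.
\end{proof}

\noindent {\bf The adversary's schedule.} Every probability vector $a$ on $J$ is entrywise at most twice the probability vector proportional to $(\lceil|J|a_i\rceil)_{i\in J}$. Applying Lemma~\ref{lem:plan} to these finitely many rounded vectors gives a finite list of plans. For each $a$, one of them has $\sum_ia_ic_i(u)\le32\delta$ for all $u$. Let $C_0\ge1$ bound all costs of these plans, and fix an integer $W\ge C_0\ln|J|/\delta$.

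Let $m$ be a multiple of $W$ that is sufficiently large in terms of everything chosen so far. The game has $B=L+2$ \emph{blocks}, each with $N=m/\delta$ rounds. Each block is divided into $W$ \emph{stages} of equal length. The input in round $t$ is $x_t=(h,t)$, where $h$ is the sequence of guesses from all earlier stages of the game. The domain $X$ is the set of all such pairs. In each stage the adversary uses one plan, and it answers every guess with the reply of that plan.

The plan is chosen as follows. For $i\in J$, let $s_i$ be the sum, over the earlier stages of the current block, of the average of $c_i(u_t)$ in each stage. The adversary uses the plan for the vector $a_i\propto\exp(s_i/C_0)$. In particular, each input determines its plan. Since $e^z\le1+2z$ on $[0,1]$, each stage multiplies $\sum_i\exp(s_i/C_0)$ by at most $1+64\delta/C_0$. At the end of a block we therefore have $s_i\le C_0\ln|J|+64\delta W\le65\delta W$. Thus, whatever the learner guesses,
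\begin{equation}\label{eq:load}
\sum_{t\text{ in a block}}c_i(u_t)\le65m\qquad\text{for every }i\in J.
\end{equation}

\noindent {\bf Typical words.} Fix the guesses through the end of some block. Let $\mathbf Q$ be the product of the distributions $Q_{u_t}$ over the rounds of that block, each taken from the plan of its round. A \emph{word} $\mathbf Z_j$ is a sequence of values of $Z_j$, one for each of these rounds. For a word of positive probability, define
\[\Lambda_j=\prod_t\frac{Q_{u_t}(g_j\mid Z_{j-1})}{P(g_j\mid G_{j-1})},\]
where each factor uses the plan and the values of round $t$. Normality gives $\Lambda_{-1}=1$. For $j\ge0$, the expected logarithm of the factor for a guess $u$ is
\[\KL(Q_u^{G_j}\|P^{G_j})-\KL(Q_u^{G_{j-1}}\|P^{G_{j-1}})+I(g_j;r_0,\dots,r_{j-1}\mid G_{j-1}).\]
By \eqref{eq:ent}, this is at most
\[\lambda_jc_j(u)+\sum_{0\le i<j}H(r_i\mid G_i)\le\sum_{0\le i\le j}2\lambda_ic_i(u).\]
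Hence \eqref{eq:load} shows that $\log\Lambda_j$ has expectation at most $260\lambda_jm$.

Call an outcome of $\mathbf Q$ \emph{typical} if it has positive probability and satisfies the following conditions.
\begin{itemize}
\item For each $0\le j\le L$, we have $\log\Lambda_j\le261\lambda_jm$, and $E_j$ occurs in at most $66m$ rounds.
\item At most $19m$ rounds are irregular.
\item At most $66\rho m$ rounds have $y\notin\sigma(u)$.
\end{itemize}
Each quantity here is a sum of $N$ independent variables drawn from a fixed finite list of distributions. By \eqref{eq:load}, Lemma~\ref{lem:birth}, and Chebyshev's inequality, atypical outcomes have probability at most $2^{-L-3}$ for large $m$, uniformly over the guesses.

Call a word $\mathbf Z_j$ \emph{good} if it has positive probability and $\mathbf Q(\text{atypical}\mid\mathbf Z_j)\le2^{j-L-1}$. The empty word $\mathbf Z_{-2}$ is good. By Markov's inequality, a good word $\mathbf Z_{j-1}$ extends to a good word $\mathbf Z_j$ with conditional probability at least $1/2$. Every good word extends to a typical outcome. Consequently, if we put
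\[R_{-1}=m\qquad\text{and}\qquad R_j=262\lambda_jm\quad(j\ge0),\]
then every good word $\mathbf Z_j$ satisfies $\Lambda_j\le2^{R_j-m}$. \\

\noindent {\bf The random family.} A \emph{cell} is a pair $(b,j)$ with $1\le b\le B$ and $-1\le j\le L$, and its \emph{diagonal} is $b+j$. An \emph{index} for this cell is a string of $R_j$ bits. The \emph{cone} of $(b,j)$ consists of the cells $(b',j')$ with
\[b'\ge b\qquad\text{and}\qquad b'+j'\le b+j.\]
Every other cell in this cone has level less than $j$. A \emph{key} for $(b,j)$ assigns an index to each cell of its cone. Since $R_{j-1}\le R_j/2$, a key has at most $\sum_{i\le j}(j-i+1)R_i\le4R_j$ bits. A key for $(b,j)$ restricts to a key for $(b,i)$ whenever $i\le j$.

The purpose of the cones is to make one key determine a whole diagonal, together with all earlier diagonals. The standard learner will then pay $O(m)$ for each diagonal, and there are fewer than $2B$ diagonals although there are $B^2$ cells.

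For each key $K$ of each cell $(b,j)$, in order of increasing $j$, make the following random choices. Values at levels below $j$ are taken from the restrictions of $K$.
\begin{enumerate}
\item For each input $x$ belonging to block $b$, draw a symbol $g_j(K,x)$ from $P(\cdot\mid G_{j-1})$, using the plan of $x$.
\item For each sequence $\omega$ of guesses through block $b$ and each round $t$ in that block, draw $r_j(K,\omega,t)$ from $Q_{u_t}(\cdot\mid Z_{j-1},g_j)$, using the symbols at $x_t$. Use $\bot$ if the condition has probability zero. This defines a word $\mathbf Z_j(K,\omega)$.
\item For each such $\omega$, declare that $K$ \emph{passes} with probability $\Lambda_j2^{m-R_j}$ if this word is good, and with probability $0$ otherwise.
\end{enumerate}
All draws use independent random seeds. We call the seeds used in these three steps the \emph{seeds of $K$}.

Suppose that we are given $\omega$ and indices for all cells in the cone of $(b,j)$ except $(b,j)$ itself. These determine a word $\mathbf Z_{j-1}$. If that word is good, we \emph{select} the first index for $(b,j)$ whose key passes, and we say that the selection \emph{fails} if there is none.

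\begin{lemma}\label{lem:cover}
Fix the data for a selection, and condition on seeds of other cells for which $\mathbf Z_{j-1}$ is good. The selection fails with probability at most $\exp(-2^{m-1})$. The probability that it selects any particular word $\mathbf Z_j$ is at most $2\mathbf Q(\mathbf Z_j\mid\mathbf Z_{j-1})$.
\end{lemma}

\begin{proof}
The $2^{R_j}$ indices give independent trials. By the definition of $\Lambda_j$, a trial produces a given good word $\mathbf Z_j$ and passes with probability $2^{m-R_j}\mathbf Q(\mathbf Z_j\mid\mathbf Z_{j-1})$. Thus it passes with probability at least $2^{m-R_j-1}$. The first passing word has distribution $\mathbf Q(\cdot\mid\mathbf Z_{j-1})$ conditioned on being good, and this condition has probability at least $1/2$.
\end{proof}

The number of possible selections is at most exponential in $m$, so with probability tending to $1$ none fails. In that case, each full sequence $\omega\in U^{BN}$ determines a \emph{true index} for every cell, by selection in order of increasing level. These give a \emph{true key} for every cell. In each block, extend the good word $\mathbf Z_L$ of the true key to a typical outcome, and let $y_t$ be its label in round $t$. Fix a label $0\in Y$, and define
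\[f_\omega(h,t)=\begin{cases}y_t&\text{if $h$ is a prefix of $\omega$,}\\0&\text{otherwise.}\end{cases}\]
Let $F=\{f_\omega:\omega\in U^{BN}\}$. If the learner's guesses against our schedule are $\omega$, then at most $66\rho Bm$ of the $BN$ objections are lies about $f_\omega$. Therefore
\begin{equation}\label{eq:long}
\opt_\Phi(F,\lfloor66\rho Bm\rfloor)\ge Bm/\delta.
\end{equation}

\noindent {\bf Recovering keys from labels.} Let $K$ be any key for $(b,j)$, and put $\nu=b+j$. Given the guesses in the blocks before $b$, we can \emph{decode} $K$. This means selecting indices for all cells $(b',j')$ with $b'<b$ and $b'+j'\le\nu$, in order of increasing level. Each selection uses only indices that belong to $K$ or have already been selected. If $K$ is the true key, we obtain all true indices on diagonals up to $\nu$.

Fix $\omega$ and suppose that $j\ge0$. An \emph{observation} is a pair $(t,v)$ of a round and a label. If $t$ is in block $b'$, we say that $K$ \emph{explains} $(t,v)$ in the following two cases.
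\begin{itemize}
\item We have $b'=b$, and the symbols of $K$ at $x_t$ satisfy $d_j=v$ and $P(d_j=v\mid G_{j-1})\le\varepsilon_j$.
\item We have $\nu-L\le b'<b$, and in round $t$ of the word decoded for $(b',\nu-b')$, the label $v$ is rare at level $\nu-b'$ and belongs to $\{d_{\nu-b'},r_{\nu-b'}\}$.
\end{itemize}
A key whose decoding fails explains nothing. This definition uses $\omega$ only through the input $x_t$ and the guesses in blocks before $b$. Put $q=25000m$.

\begin{lemma}\label{lem:pack}
With probability tending to $1$ as $m\to\infty$, the following holds for every $\omega$ and every cell $(b,j)$ with $j\ge0$. Let $\nu=b+j$, and let $O$ be a set of observations in distinct rounds, with at most $\lambda_{\nu-b'}m$ of them in block $b'$ whenever $\nu-L\le b'\le b$. Then fewer than $2^m$ keys for $(b,j)$ explain at least $q$ members of $O$.
\end{lemma}

\begin{proof}
Fix $\omega$, the cell, and $O$. Condition on the seeds of all keys on diagonals less than $\nu$. For a given $K$, this determines all decoded indices and words on those diagonals. The observations that $K$ explains then depend only on the seeds of $K$ and of those keys on diagonal $\nu$, in earlier blocks, that extend $K$. These sets of seeds are disjoint for different $K$, so different keys behave independently.

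For a given $K$, expose its symbols in block $b$, and then the selections on diagonal $\nu$ in blocks $b-1,b-2,\dots$. There are at most $L$ such selections. By Lemma~\ref{lem:cover}, the resulting probabilities are at most $2^L$ times those of a product distribution over the rounds. In this product distribution, the level-$j$ symbols in block $b$ follow $P(\cdot\mid G_{j-1})$, and the values at level $\nu-b'$ in an earlier block $b'$ follow $Q_{u_t}(\cdot\mid Z_{\nu-b'-1})$.

Under the product distribution, observations are explained independently, and one in block $b'$ is explained with probability at most $\varepsilon_{\nu-b'}$. As $\lambda_0$ is large, the expected number explained is at most
\[\mu=m\sum_{i\ge j}\lambda_i2^{-\lambda_i/10}\le m2^{-\lambda_j/20}.\]
Hence $K$ explains at least $q$ observations with probability at most
\[2^L(e\mu/q)^q\le2^{L-1250\lambda_jm}.\]
There are at most $2^{4R_j}=2^{1048\lambda_jm}$ keys, so the expected number of keys that do so is at most $1/2$. By independence, the probability that at least $2^m$ keys do so is at most $2^{-2^m}$. The number of choices of $\omega$, the cell, and $O$ is at most exponential in $m$, and a union bound finishes the proof.
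\end{proof}

\noindent {\bf Learning the family in the standard model.} Fix the random choices so that no selection fails and the conclusion of Lemma~\ref{lem:pack} holds.

\begin{lemma}\label{lem:std}
We have $\optstd(F)=O(Bm)$, with an absolute implied constant.
\end{lemma}

\begin{proof}
We describe a learner that asks questions, and then apply Lemma~\ref{lem:questions}. For each function in $F$, fix one sequence $\omega$ that produces it. Questions refer to this sequence.

The learner begins by asking for the true indices of all cells $(b,-1)$, which takes $Bm$ questions. It maintains three objects:
\begin{itemize}
\item a prefix $h$ of $\omega$ consisting of whole stages, initially empty;
\item a number $\Delta$, initially $-1$, such that it knows all true indices on diagonals up to $\Delta$;
\item a set $O$ of correct observations, initially empty.
\end{itemize}
Let $b_h$ be the block containing the first stage after $h$.

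Suppose that the input is $(h',t)$. If $h'$ is not a prefix of $h$, the learner predicts $0$. A mistake shows that $h'$ is a longer prefix of $\omega$, and the learner replaces $h$ with $h'$. There are at most $BW\le Bm$ such mistakes.

Now suppose that $h'$ is a prefix of $h$. If round $t$ occurs in $O$, the learner knows the answer. Otherwise, let $b\le b_h$ be the block of $t$, and put
\[\ell=\min(L,\max(-1,\Delta-b)).\]
The learner knows the true key for $(b,\ell)$, so it can compute $d_\ell$ for this round. If $b<b_h$, it can also compute $r_\ell$. It predicts $r_\ell$ if $b<b_h$ and $r_\ell\ne\bot$, and it predicts $d_\ell$ otherwise. After a mistake, it adds $(t,y_t)$ to $O$ and carries out the following two steps.
\begin{enumerate}
\item While some cell $(b,j)$ with $j\ge0$ and $b+j>\Delta$ has more than $\lambda_jm$ members of $O$ in block $b$, ask for its true key, decode the key, and set $\Delta=b+j$.
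\item Ask whether some cell $(b,j)$ with $b\le b_h$, $j\ge0$, and $b+j>\Delta$ has a true key that explains at least $q$ members of $O$. If so, ask which cell it is, and ask for the position of its true key in the list of all keys with this property. Decode the key, set $\Delta=b+j$, and repeat this step.
\end{enumerate}
The learner knows enough of $\omega$ to decode these keys and to compute the lists. Step 1 ensures that Lemma~\ref{lem:pack} applies in Step 2, so each list has fewer than $2^m$ entries.

We next bound $|O|$. At most $19Bm$ observations come from irregular rounds. For any other observation, fix a birth level $\beta$ of its round, and consider the values of $b$, $\ell$, and $\Delta$ when the mistake was made.

Suppose that $\beta\le\ell$. If $\ell=-1$, then the prediction was correct, which is impossible. Thus $y_t$ is heavy at level $\ell$. By \eqref{eq:heavy}, a mistake requires that $b=b_h$ and that $E_\ell$ occurs in round $t$. For each value of the pair $(b_h,\Delta)$, there are at most $66m$ such rounds. Neither coordinate ever decreases, so the pair takes at most $3B$ values. This accounts for at most $198Bm$ observations.

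Suppose instead that $\beta>\ell$. Then $\beta\ge0$ and $b+\beta>\Delta$, and we charge the observation to diagonal $b+\beta$. Consider a diagonal $\nu$ that has received $q+66m$ charges, and let $b$ now be the last block in which a charged observation lies. By \eqref{eq:heavy} and the definition of a birth level, the true key for $(b,\nu-b)$ explains all of these observations, except possibly those in block $b$ for which $E_{\nu-b}$ occurs. It therefore explains at least $q$ of them. So $\Delta\ge\nu$ after the two steps, and $\nu$ receives no further charges. There are fewer than $2B$ diagonals, and we conclude that
\[|O|\le217Bm+2B(q+66m)=O(Bm).\]

It remains to count the questions in the two steps. Step 1 is applied at most once to each cell and uses at most $1048\lambda_jm$ questions there. Since the $\lambda_j$ double, its total cost in a block is at most $2096$ times the final number of observations in that block. Step 2 increases $\Delta$ at most $2B$ times, using at most $2m$ questions each time when $m$ is large. It also uses one question with a negative answer for each member of $O$. The total number of mistakes and questions is $O(Bm)$.
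\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:std}, there is an absolute integer $C\ge66$ such that $\optstd(F)\le M$ for $M=CBm$. By \eqref{eq:long}, we have $\opt_\Phi(F,\lfloor\rho M\rfloor)\ge M/(C\delta)$.
\end{proof}

\section{Bounds for particular schemes}\label{s:examples}

With Theorem~\ref{thm:main}, prices can be found by calculations about one round. We start with a convenient lower bound. Call a pair $(\lambda,\gamma)$ with $\lambda\ge1$ and $\gamma>0$ \emph{attainable} if there are a reply $\sigma$ and a distribution $p$ on $Y$ such that, for all guesses $u$ and labels $y$,
\[p(\sigma(u))\ge2^{-\gamma}\qquad\text{and}\qquad p(y\mid\sigma(u))\le2^{-\lambda}.\]

\begin{lemma}\label{lem:sum}
For any finite collection of attainable pairs with distinct values of $\lceil\log\lambda\rceil$, we have $\Gamma_\rho(\Phi)\ge\frac12\sum\lambda/\gamma$.
\end{lemma}

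\begin{proof}
Consider one pair, and put $j=\lceil\log\lambda\rceil$. Given any $\pi$, draw $y$ from $p(\cdot\mid\sigma(u))$. Let $d_i$ be constant for $i<j$, and let $d_i=y$ for $i\ge j$. Then $c_*=0$, and $c_i=0$ for $i<j$ because $y$ is never heavy at those scales. For $i\ge j$, we have $c_i=2^{-i}I(u;y)\le2^{-i}\gamma$. Every admissible $a$ therefore satisfies $\sum_{i\ge j}a_i2^{j-i}\ge\lambda/\gamma$. When we sum over the pairs, each $a_i$ has total coefficient at most $2$.
\end{proof}

Define the \emph{covering number} $\tau$ of $\Phi$ by
\[\frac1\tau=\min_\sigma\max_\pi\min_y\pi\{u:y\notin\sigma(u)\}=\min_\sigma\min_p\max_up(Y\setminus\sigma(u)),\]
where the second equality is the minimax theorem. Safe guesses give $\tau\le k$, with equality for bandit feedback. The next result determines the price whenever $\tau\ge k^{\Omega(1)}$, and it includes the order of the agnostic bandit bound in \cite{glt}.

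\begin{cor}\label{cor:tau}
For every scheme, $\price_\rho(\Phi)$ is $\Omega(\tau(\log\tau+\rho))$ and $O(\tau(\log k+\rho))$.
\end{cor}

\begin{proof}
Choose $\sigma$ and $p$ attaining the second expression for $1/\tau$. Safe guesses show that $p(y)\le1/\tau$ for every $y$. If $\tau\ge3$, then $(\log(\tau-1),\log\frac\tau{\tau-1})$ is attainable, so Lemma~\ref{lem:sum} gives the bound $\Omega(\tau\log\tau)$. For $\tau<3$, this bound holds because the price is at least $1$. If $\rho>0$, draw $y$ from $p$ independently of $u$ and put $d_j=y$ for all $j$. Then every $c_j$ is zero and $c_*\le1/(\rho\tau)$, so $\Gamma_\rho\ge\rho\tau$.

For the upper bound, given $\sigma$, choose $\pi$ so that every label is excluded with probability at least $1/\tau$. Let $j$ be least with $2^{2^j}\ge8k\tau$. We claim that the weights $a_*=4\rho\tau$ and $a_j=16\tau2^j$ are admissible. If a cascade had weighted cost less than $1$, then
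\[\Pr(d_j\notin\sigma(u))\le\frac1{4\tau}+\frac1{8\tau}+\frac1{16\tau}<\frac1{2\tau}.\]
The three terms cover lies, labels that are not heavy, and heavy labels other than $d_j$. If $u$ and $D_j$ were independent, the probability would be at least $1/\tau$. By \eqref{eq:kl}, we get $I(u;D_j)>1/(16\tau)$, and so $a_jc_j>1$, a contradiction.
\end{proof}

We next consider bandit feedback with a catch-all answer. Divide $Y$ into $s$ \emph{named} labels and a set $Z$ of remaining labels. The learner may guess a named label $v$, with objection $Y\setminus\{v\}$, or guess ``other'', with objection $Y\setminus Z$. Here $\tau=s+1$.

\begin{thm}\label{thm:other}
For $s\ge2$ and $k\ge2s$, this scheme satisfies
\[\price_0(\Phi)=\Theta\left(s\log s+\frac{s\log k}{\log s}\right).\]
\end{thm}

\begin{proof}
Corollary~\ref{cor:tau} gives the first term of the lower bound. For the second, let $d$ be a uniformly random named label, independent of $u$. Put $y=d$ unless $u=d$, in which case draw $y$ uniformly from $Z$. Set $d_j=d$ when $2^{2^j}<|Z|$, and $d_j=y$ otherwise. At the former scales $c_j=0$. At the latter scales, $I(u;D_j)$ is at most the entropy of the event $u=d$, which is at most $(\log s+2)/s$. Hence $\Gamma_0\ge s\log|Z|/(\log s+2)$.

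For the upper bound, we may assume that $s$ is large, by Corollary~\ref{cor:tau}. Let $\pi$ give probability $1/2$ to ``other'' and $1/(2s)$ to each named label. Let $i$ and $j$ be least with $2^{2^i}\ge s^3$ and $2^{2^j}\ge k^3$, and put $\kappa=1/1000$. It suffices to rule out a cascade with
\[c_i<\frac{\kappa}{2^is}\qquad\text{and}\qquad c_j<\frac{\kappa\log s}{2^js}.\]
Such a cascade has $I(u;D_i)\le\kappa/s$ and $I(u;D_j)\le\kappa(\log s)/s$. Also, outside an event of probability at most $2\kappa/s+2/s^2\le3\kappa/s$, we have $y=d_j$ and $y\in\{d_i\}\cup Z$.

We now apply \eqref{eq:kl} repeatedly, comparing the cascade with the distribution in which $u$ is independent of the predictions. The event that $u$ is ``other'' and at least one of $d_i,d_j$ lies in $Z$ has probability at most $3\kappa/s$. It follows that $\Pr(d_i\in Z)$ and $\Pr(d_j\in Z)$ are at most $s^{-1/2}$. The event $u=d_i$ then has probability at least $1/(4s)$ under independence, and so at least $1/(5s)$ in the cascade. On this event $y\ne d_i$. Thus $\{u=d_i,\ d_j\in Z\}$ has probability at least $1/(6s)$ in the cascade, but at most $s^{-3/2}/2$ under independence. This gives
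\[I(u;D_j)\ge\frac1{6s}\log\frac{\sqrt s}{3e}>\frac{\kappa\log s}s,\]
a contradiction.
\end{proof}

When $\log k$ is about $\log^2s$, the price in Theorem~\ref{thm:other} is $\Theta(s\log s)$, while $\tau\log k=\Theta(s\log^2s)$.

In the last example, the price comes from adding many scales. Let $Y$ be the set of binary strings with lengths between $16$ and $\ell$. A guess is a pair $(v,\varphi)$, where $v\in Y$ and $\varphi$ is any function that sends each string of length $n$ to a string of length $\lceil n/2\rceil$. If $v\ne f(x)$, the adversary announces a mistake and reveals the length of $f(x)$ and the value $\varphi(f(x))$.

\begin{thm}
This scheme satisfies $\price_0(\Phi)=\Theta(\log\ell)=\Theta(\log\log k)$. If the labels are restricted to any one length, the price is $\Theta(1)$.
\end{thm}

\begin{proof}
Let $n$ be a power of $2$ between $16$ and $\ell$. Every guess has an objection consisting of at least $2^{n/2}$ strings of length $n$. The uniform distribution on $\{0,1\}^n$ shows that $(n/2,n/2)$ is attainable, and Lemma~\ref{lem:sum} gives the lower bound.

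For the upper bound, fix a reply $\sigma$. First suppose that it uses two different singleton objections. Let $\pi$ be uniform on two guesses that produce them. Then $y$ is always heavy. If $c_0<1/30$, the event $d_0\in\sigma(u)$ has probability at least $29/30$, compared with at most $1/2$ under independence. This contradicts \eqref{eq:kl}, so $c_0\ge1/30$.

Otherwise, there is a label $v$ such that $|\sigma(v,\varphi)|\ge2$ for all $\varphi$. We claim that there is a length $n$ such that every distribution $p$ on $\{0,1\}^n$ has a guess $u$ with $\sigma(u)\subseteq\{0,1\}^n$ and $p(\sigma(u))\le4\cdot2^{-n/2}$. If not, choose a counterexample $p_n$ for each $n$. Give each string of probability greater than $2\cdot2^{-n/2}$ its own hash value, and group the other strings greedily into sets of probability at most $4\cdot2^{-n/2}$. This uses at most $2^{n/2}/2+1$ hash values. For the resulting $\varphi$, the objection $\sigma(v,\varphi)$ lies in one of the groups, which contradicts the choice of some $p_n$.

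By the minimax theorem, there is a distribution $\pi$ for which $\sigma(u)\subseteq\{0,1\}^n$ always, and each label lies in $\sigma(u)$ with probability at most $4\cdot2^{-n/2}$. Let $j$ be least with $2^j\ge n+2$, so $2^j\le3n$. Then $y$ is heavy at scale $j$ with probability at least $3/4$. If $c_j<1/30$, we have $\Pr(d_j\in\sigma(u))\ge1/2$, and \eqref{eq:kl} gives
\[I(u;D_j)\ge\frac12\log\frac{2^{n/2}}{8e}\ge\frac n{10},\]
a contradiction. Thus putting weight $30$ on every scale up to $\log(3\ell)$ is admissible. If there is only one length, two of these scales suffice.
\end{proof}

\section{Discussion}\label{s:discuss}

We showed that $\price_\rho(\Phi)=\Theta(\Gamma_\rho(\Phi))$ for every finite feedback scheme, with absolute constants. The constant in our lower bound is very small, and the method does not identify exact prices. In particular, it does not settle the question from \cite{gt} of the exact limiting price of bandit feedback for a fixed $k\ge3$.

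The upper bound holds for every $M$, whereas the lower bound uses families for which $M$ is large in terms of $\Phi$ and $\rho$. For bandit feedback, Geneson and Tang \cite{gt} showed that $M=2$ already gives a constant fraction of the price. It would be interesting to know the smallest $M$, as a function of $k$, that does this for every scheme.

Our theorem concerns deterministic learners and one input per round. A round with $r$ simultaneous inputs can be treated as a round with $k^r$ labels, and then the upper bound applies. However, this ignores the fact that all $r$ labels come from the same function, so the bound need not be sharp. A formula that uses this structure would cover the batched reinforcement and composition problems of \cite{auer, feng, gt} together. Randomized learners have different prices, since bandit feedback costs them only $\Theta(k)$ \cite{filmus}. For both extensions, the step that seems to need a new idea is the reduction to normal plans in Lemma~\ref{lem:plan}.

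Finally, the learner in Section~\ref{s:upper} computes the depth of the whole game. Is there a learner with the same guarantee that runs copies of a given standard learner and combines them by an explicit rule, such as a nested weighted vote with one layer for each scale?

\end{document}
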